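# Limits of Selective Encoding When Status Updates Are Split Among Transmitters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selective encoding, proposed by Bastopcu, Buyukates and Ulukus, lowers the age of information by discarding some realizations so that the others get shorter codewords. We determine how much of this gain remains when each update is observed in parts by separate bufferless transmitters, all of which must select it. Updates are blocks of $d$ i.i.d. letters and arrive as a Poisson process of rate $\lambda\ge1$. Codewords last at least one time unit, and each link is decoded separately and without error. Our lower bounds cover all causal policies and are matched asymptotically by fixed codebooks.

To first order in $d$, selection can act only through the Gács–Körner common part of the observations. Suppose that there is no common part and no observation is constant. If codewords cannot be interrupted, no policy improves on encoding everything by more than a constant independent of $d$ and $\lambda$. If the receiver can cancel incomplete updates after one bit, the gain is at most of order $\sqrt{d\ln d}$, and we find its exact coefficient. For two noisy copies of a uniform word and $\lambda\ge2^d$, we find a sharp threshold at $\ln d$ expected disagreements. We also obtain the second-order age of the original empty symbol policy when that symbol does not reset the age.

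## I. Introduction

The age of information at a receiver is the time elapsed since the freshest update it holds was generated [2]. On a link that carries one bit per unit time, the service time of an update is its codeword length, so the source code determines the age. Reference [1] shows that a transmitter can reduce the age by encoding only the $k$ most probable realizations. It also studies a randomized variant, and a variant that announces each discarded realization with an empty symbol. The gain can be very large. For an update of $d$ i.i.d. letters, encoding everything gives an age of order $d$, while selection gives a bounded age once arrivals are frequent enough.

In this work, we ask how far this gain extends. Updates such as a position or a list of prices are often measured in parts by different nodes. Each node sees its own part and decides whether to send it, and the receiver needs all parts of the same update. A node that selects an update which another node discards occupies its link for nothing. Short codewords therefore have to be balanced against agreement as well as against waiting.

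The closest earlier works are [1] and [3]. Reference [3] finds age-optimal codes up to a constant gap and considers randomized skipping. Related designs address queued symbols [4], filtering by importance [5], and joint sampling and compression [6]. All of these have one encoder. References [7] and [8] schedule several sensors with related observations, and [9] compares joint and distributed channel encoding. They do not select updates by value in order to shorten codewords.

Agreement without communication is a classical subject [10]–[14]. Lemmas 2–4 below are variants of known small-set expansion inequalities [12], [14], [15], which we prove in the forms we need. Our contribution is to bound the age of every causal policy through such inequalities and to derive matching asymptotics.

Let $H$ be the largest per-letter entropy among the transmitters. Encoding everything gives an age of about $\frac32dH$. In the model of Section II, we prove the following.

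- For $\lambda=2^{\rho d+o(d)}$, we find the minimum age to first order (Theorem 2). Without a common part, it is $\frac32dH+o(d)$ for every $\rho$.
- Without a common part, constant observations or interruption, selection and adaptation together save $O(1)$, uniformly in $\lambda\ge1$ (Theorem 3).
- With cancellation, the minimum age is $\frac32(dH-(\Gamma+o(1))\sqrt{d\ln d})$, where $\Gamma$ is the value of a convex program (Theorem 4). This holds for $\lambda=d^{\kappa+o(1)}$, and also for superpolynomial $\lambda$ when there is no common part.
- Let two transmitters see copies of a uniform $d$-bit word that differ by independent flips, about $\alpha\ln d$ in expectation, and let $\lambda\ge2^d$. Without cancellation, the age per letter jumps from $0$ to $\frac32$ at $\alpha=1$. With cancellation, it rises along an explicit continuous curve (Theorem 5).

The model contains the single transmitter of [1] as a special case, to which we return in Section VIII.

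## II. System Model and Problem Formulation

A letter $Z=(X_1,\ldots,X_m)$ has pmf $P$ with finite support $\mathcal Z$ and marginals $P_j$. Updates arrive as a Poisson process of rate $\lambda\ge1$. Each is an independent block $Z^d\sim P^d$, of which transmitter $j$ observes $X_j^d$. Every transmitter has its own error-free link of unit rate and no buffer.

We write $\log$ for the base-2 logarithm. Entropies are in bits and divergences are in nats. Let $\imath_j(x)=-\log P_j(x)$, extended additively to blocks. Let $H_j=H(X_j)$, and assume $H=\max_jH_j>0$.

Whenever all links are idle, a *causal policy* specifies for each $j$ a set $A_j$ of selected blocks and real codeword lengths satisfying
$$\ell_j(x)\ge1\quad(x\in A_j),\qquad \sum_{x\in A_j}2^{-\ell_j(x)}\le1 .$$
These choices may depend on the time, on shared randomness, and on the entire past at all nodes, and the receiver knows them. They may not depend on the arriving update. Empty sets permit deliberate waiting as in [16]. Randomized selection is included, since a coin for each value can be tossed before the arrival. Unlike [1], we exclude lengths below one bit, which would permit arbitrarily many signals per unit time.

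When an update finds all links idle, each transmitter with $X_j^d\in A_j$ starts its codeword. If at least one does so, a *round* begins, and updates arriving during the round are lost. The round is *successful* if all transmitters take part. It then lasts $S=\max_j\ell_j(X_j^d)$, and at its end the age drops to $S$. Otherwise the round *fails* and does not reset the age. We consider two ways of handling a failure.

### A. Basic Operation

As in [1], codewords are never interrupted. A failed round lasts as long as the longest codeword started in it.

### B. Operation with Cancellation

After one time unit, the receiver sees that a link is silent and stops the others. Every failed round lasts one time unit.

### C. Problem Formulation

The system starts idle with a finite age. With $\Delta(t)$ the age at time $t$, the average age of a policy is
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\Delta(t)\,dt. \tag{1}$$
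Let $\Delta_b$ and $\Delta_c$ be its infima over causal policies under basic operation and with cancellation, respectively. We have $\Delta_c\le\Delta_b$, because a policy can wait after a cancellation.

Except in Section VII, $P$ is fixed. Limits are taken as $d\to\infty$, and $\lambda$ may depend on $d$. The letter $C$ denotes positive constants that depend only on $P$ and may change from line to line.

## III. Average Age Analysis

Fix a policy and a horizon $T$. For a quantity $f(t)$ determined by the policy's choices at time $t$, define
$$\langle f\rangle=\lambda\,\mathbb E\int_0^T f(t)\,\mathbf 1\{\text{all links idle just before }t\}\,dt. \tag{2}$$
Suppose that each update that finds the system idle earns a bounded reward, whose mean given the past is $f(t)$. By the compensation formula for marked Poisson processes [17], the expected total reward in $[0,T]$ is $\langle f\rangle$.

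In particular, let $a(t)$ be the probability that an update arriving at an idle time $t$ starts a round. Then $\langle a\rangle\le T+1$ is the expected number of rounds. Also, $\langle1/\lambda\rangle$ is the expected idle time.

Let $S_1,\ldots,S_N$ be the durations of the successful rounds that start in $[0,T]$. Let $W$ be the time in $[0,T]$ spent outside successful rounds. Lemma 1 compares the age with a reference length on every sample path.

**Lemma 1.** *For any $\ell>0$ and any real numbers $s_n\le S_n-\ell$,*
$$\int_0^T\Delta(t)\,dt\ \ge\ \frac{3\ell}2T+\frac\ell2W+\sum_{n=1}^N\frac{3\ell s_n-s_n^2}{2}-4\ell^2. \tag{3}$$

**Proof:** Cut $[0,T]$ at the delivery times. Consider the piece between deliveries $n-1$ and $n$. Write its length as $\ell+z$, and let $W_n$ be its contribution to $W$. Then $z\ge W_n+s_n$, and the age starts from at least $\ell+s_{n-1}$. The integral of $\Delta(t)-3\ell/2$ over the piece is therefore at least
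$$(\ell+z)\Big(s_{n-1}+\frac z2\Big)\ \ge\ \ell s_{n-1}+\frac\ell2(W_n+s_n)-\frac{s_{n-1}^2}2,$$
where we used $zs+z^2/2\ge-s^2/2$.

The same bound holds for the first piece with $-\ell$ in place of $s_{n-1}$, and for the last piece with $-\ell$ in place of $s_n$. These boundary terms total $-2\ell^2$. Summing gives the terms of (3) for all completed rounds. At most one round is unfinished, and its term in (3) is at most $9\ell^2/8$. ∎

A *box* is a set $B=B_1\times\cdots\times B_m$, where $B_j$ is a set of blocks of transmitter $j$. For boxes of positive probability, define
$$\omega(B)=\frac{\max_jP_j^d(B_j)+1/\lambda}{P^d(B)},\qquad w(\ell)=\min\{\omega(B):|B_j|\le2^\ell\text{ for all }j\}. \tag{4}$$
The two terms of $\omega$ account for repeated rounds and for idling. The function $w$ is non-increasing. Theorem 1 shows that it controls the minimum age from both sides.

**Theorem 1.** *For every $P$, $d$, $\lambda$ and $\ell\ge1$,*
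$$\Delta_c\le\tfrac32\ell+2m\,w(\ell), \tag{5}$$
*and*
$$\int_0^\ell\frac{ds}{w(s)}\le\frac18\quad\Longrightarrow\quad\Delta_c\ge\tfrac32\ell-\tfrac12. \tag{6}$$

**Proof:** For (5), take a box with $|B_j|\le2^\ell$. Always select $A_j=B_j$ and use length $\ell$ for every codeword. The times between deliveries are i.i.d. copies of $Y=\ell-1+U$, where $U=\sum_{i=1}^G(I_i+1)$. Here the $I_i$ are exponential with rate $\lambda a$, $G$ is geometric with parameter $P^d(B)/a$, and all are independent. Thus
$$\mathbb E[U]=\frac{a+1/\lambda}{P^d(B)}\le m\,\omega(B),\qquad \mathbb E[U^2]\le\mathbb E[G^2]\,\mathbb E[(I_1+1)^2]\le4\,\mathbb E[U]^2.$$
By the renewal reward theorem, the average age is
$$\ell+\frac{\mathbb E[Y]}2+\frac{\operatorname{Var}(Y)}{2\mathbb E[Y]}\le\tfrac32\ell+2\mathbb E[U]\le\tfrac32\ell+2m\,\omega(B). \tag{7}$$

For (6), take any policy. Let $N(s)$ count the indices $n$ with $S_n\le s$. By the Kraft inequality, the selected blocks with codeword length at most $s$ form a box with $|B_j|\le2^s$. Its probability is at most $(a+1/\lambda)/w(s)$. Since failed rounds last one time unit,
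$$\mathbb E[N(s)]\le\frac{\langle a\rangle+\langle1/\lambda\rangle}{w(s)}\le\frac{\mathbb E[W+N+1]}{w(s)}.$$
Let $r_n=(\ell-S_n)^+$ and $\bar r=\mathbb E\sum_nr_n=\int_0^\ell\mathbb E[N(s)]\,ds$. Completed rounds occupy at most $T$ time units, so $N\le T/\ell+\sum_nr_n/\ell+1$. Hence $8\bar r\le\mathbb E[W]+T/\ell+\bar r+2$, which gives
$$4\bar r\le\mathbb E[W]+T/\ell+2.$$
Apply Lemma 1 with $s_n=-r_n$. Each summand is at least $-2\ell r_n$, so
$$\mathbb E\int_0^T\Delta(t)\,dt\ge\Big(\frac{3\ell}2-\frac12\Big)T-\ell-4\ell^2.$$
Dividing by $T$ proves (6). ∎

We next identify the boxes for which $\omega(B)$ is small.

## IV. Minimum Age and the Common Part

Call two points of $\mathcal Z$ adjacent if they agree in some coordinate. The *common part* $K$ is the connected component containing $Z$ [10], [11]. Every transmitter can compute it. For $m=1$ we have $K=X_1$. We say that there is *no common part* if $K$ is constant. This holds, for example, when $m\ge2$ and $P$ is positive on a product alphabet. Let $\imath_K=-\log P_K(K)$.

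For a pmf $Q$ on $\mathcal Z^d$ and $Y\in\{K,X_1,\ldots,X_m\}$, let $Q_Y$ be the law of $Y^d$ and define
$$D(Q|Y)=D(Q\|P^d)-D(Q_Y\|P_Y^d)=\sum_yQ_Y(y)\,D\big(Q(\cdot|y)\,\|\,P^d(\cdot|y)\big).$$
This is non-negative and convex in $Q$. We use the same notation for single letters.

Let $R_i$ be the conditional law under $Q$ of letter $i$ given the earlier letters. Then
$$D(Q\|P^d)=\sum_i\mathbb E_Q\,D(R_i\|P),\qquad D(Q|X_j)\ge\sum_i\mathbb E_Q\,D(R_i|X_j). \tag{8}$$
The equality is the chain rule. For the inequality, apply the chain rule to $D(Q_{X_j}\|P_j^d)$ as well. By convexity, conditioning on the entire earlier letters can only increase each of its terms. The same argument applies when $P^d$ is replaced by a product of different pmfs.

**Lemma 2.** *For all $d$ and $Q$, we have $D(Q|K)\le C\sum_jD(Q|X_j)$.*

**Proof:** First let $d=1$ and let $K$ be constant. By connectedness, the quadratic form $\sum_j\mathbb E\operatorname{Var}(f|X_j)$ vanishes only on constant functions $f$. Since $\mathcal Z$ is finite,
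$$\operatorname{Var}(f)\le C\sum_j\mathbb E\operatorname{Var}(f|X_j), \tag{9}$$
with moments taken under $P$. Put $f=\sqrt{Q/P}$ and $f_j=\sqrt{Q_{X_j}/P_j}$. Bounding divergence by chi-square distance gives
$$D(Q\|P)\le\operatorname{Var}(f^2)\le4(\max f^2)\operatorname{Var}(f)\le C\operatorname{Var}(f).$$
The bound $D(\mu\|\nu)\ge\sum(\sqrt\mu-\sqrt\nu)^2$, applied conditionally on $X_j$, gives
$$D(Q|X_j)\ge\mathbb E\big[(f-f_j)^2\big]\ge\mathbb E\operatorname{Var}(f|X_j).$$
Together with (9), these prove this case.

By (8), the inequality extends, with a constant independent of $d$, to every product of the finitely many connected laws $P(\cdot|K=k)$. Apply it to $Q(\cdot|K^d=k^d)$ and average over $k^d$. ∎

For a box of positive probability, write
$$u=\ln\frac{\max_jP_j^d(B_j)}{P^d(B)},\qquad v=\ln\frac1{P^d(B)},\qquad\text{so that}\quad\omega(B)=e^u+\frac{e^v}\lambda .$$
Let $Q=P^d(\cdot|B)$, and let $R$ be the average of its $d$ single-letter marginals. We have $D(Q\|P^d)=v$. Since $Q_{X_j}$ is supported on $B_j$,
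$$D(Q|X_j)\le\ln\frac{P_j^d(B_j)}{P^d(B)}\le u. \tag{10}$$

**Lemma 3.** *For every such box and every $j$,*
$$D(R\|P)\le v/d,\qquad D(R|X_j)\le u/d, \tag{11}$$
$$\log|B_j|\ge d\,\mathbb E_R[\imath_j-\imath_K]+\big(d\,\mathbb E_R[\imath_K]-v\log e\big)^+-Cu. \tag{12}$$
*If there is no common part, then also $v\le Cu$.*

**Proof:** The bounds (11) follow from (8), (10) and convexity. Lemma 2 and (10) give $D(Q|K)\le Cu$, which is the last claim when $K$ is constant.

For (12), start from $\log|B_j|\ge H_Q(K^d)+H_Q(X_j^d|K^d)$. The first term is non-negative and equals $d\,\mathbb E_R[\imath_K]-D(Q_K\|P_K^d)\log e$, where the divergence is at most $v$. The second term equals
$$d\,\mathbb E_R[\imath_j-\imath_K]-\big(D(Q_{X_j}\|P_j^d)-D(Q_K\|P_K^d)\big)\log e.$$
The difference of divergences is at most $D(Q|K)\le Cu$. ∎

Theorem 2 gives the minimum age to first order. Selection can reshape the law of $K$, but each transmitter must still pay its full conditional entropy given $K$.

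**Theorem 2.** *If $(\log\lambda)/d\to\rho\in[0,\infty)$, then $\Delta_b/d$ and $\Delta_c/d$ both tend to $\frac32L(\rho)$, where*
$$L(\rho)=\min_{\pi:\,D(\pi\|P_K)\le\rho\ln2}\Big\{\max_j\sum_k\pi(k)H(X_j|K=k)+\big(\mathbb E_\pi[\imath_K]-\rho\big)^+\Big\}. \tag{13}$$
*If there is no common part, then $L(\rho)=H$ for every $\rho$.*

**Proof:** We first bound $\Delta_c$ from below, and may assume $L(\rho)>0$. Let $0<\eta<L(\rho)$ and $\ell=(L(\rho)-\eta)d$. Suppose that $w(\ell)\le d^2$ for infinitely many $d$. The minimizing boxes then have $u=O(\ln d)$ and $v\log e\le\rho d+o(d)$.

Pass to a subsequence along which $R$ converges to some $R^*$. By (11) and Lemma 2, $D(R^*|K)=0$. Thus $R^*$ is a mixture of the laws $P(\cdot|K=k)$, and by (11) its weights $\pi$ are feasible in (13). Dividing (12) by $d$ gives $L(\rho)-\eta\ge L(\rho)$, a contradiction. Hence $w(\ell)>d^2$ for large $d$, and (6) applies.

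We now bound $\Delta_b$ from above. If $\rho>0$, choose $\pi$ that is strictly feasible in (13) and within $\eta$ of optimal, and choose types $\pi_d\to\pi$. The type class of $\pi_d$ has probability $e^{-dD(\pi\|P_K)+o(d)}$ [18], which exceeds $1/\lambda$ for large $d$. Its members have a common probability $p$. Let $\mathcal C$ consist of $\lceil1/(\lambda p)\rceil$ of them. If $\rho=0$, let $\pi=P_K$, and let $\mathcal C$ consist of the sequences whose type is within $d^{-1/3}$ of $P_K$. In both cases, for large $d$,
$$\lambda P_K^d(\mathcal C)\ge\tfrac12,\qquad\log|\mathcal C|\le d\big(\mathbb E_\pi[\imath_K]-\rho\big)^++o(d).$$

Transmitter $j$ selects a block $x$ if its common part $k^d$ lies in $\mathcal C$ and
$$-\log P_j^d(x|k^d)\le\sum_iH(X_j|K=k_i)+d^{2/3}.$$
For large $d$, the fixed length $\ell=\lceil(L(\rho)+2\eta)d\rceil$ suffices for these sets. By Chebyshev's inequality, a round succeeds with probability $1-o(1)$, and the idle periods are exponential with bounded mean. The time $Y$ between deliveries therefore satisfies $Y\ge\ell$ and $\mathbb E[Y^2]=(1+o(1))\ell^2$. The age is $\ell+\mathbb E[Y^2]/(2\mathbb E[Y])=(\frac32+o(1))\ell$. Letting $\eta\to0$ completes both bounds. ∎

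Theorem 2 leaves room for a gain of order $o(d)$ without a common part. The next two sections determine its size.

## V. Minimum Age Under Basic Operation

Define
$$M=\max_j\imath_j(X_j^d),\qquad h=\mathbb E[M]=dH+O(\sqrt d).$$
Since $M$ typically fluctuates on the scale $\sqrt d$, one might expect to save that much by discarding long blocks. Theorem 3 rules this out.

**Theorem 3.** *Suppose that there is no common part and that $H_j>0$ for all $j$. Then, for all $d$ and all $\lambda\ge1$,*
$$\big|\Delta_b-\tfrac32h\big|\le C. \tag{14}$$
*Encoding every realization with Shannon codes gives an age of at most $\frac32h+C$.*

**Proof:** Changing one letter changes $M$ by at most $C$. The bounded differences inequality [19] gives $\operatorname{Var}(M)\le Cd$ and, for a constant $C_1$,
$$\mathbb E\,e^{t(M-h)}\le e^{Cdt^2}\quad(t\in\mathbb R),\qquad\mathbb E\,e^{(M-h)^2/(C_1d)}\le2. \tag{15}$$
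With lengths $\lceil\imath_j\rceil$ and nothing discarded, $S=\lceil M\rceil$. By [1, eq. (8)], the age is $\mathbb E[S]+\mathbb E[Y^2]/(2\mathbb E[Y])$, where $Y$ is $S$ plus an independent exponential time of rate $\lambda$. Since $dH\le\mathbb E[Y]\le h+2$ and $\operatorname{Var}(Y)\le Cd$, this is at most $\frac32h+C$.

For the lower bound we may assume that $d$ is large. Fix any policy, and let $\beta=\frac12\min_jH_j$.

*Step 1: Very short codewords rarely succeed.* Consider a box of positive probability with $|B_j|\le2^{\beta d}$ for some $j$. Lemma 3 and Pinsker's inequality give
$$\beta d\ge dH_j-C\sqrt{du}-Cu.$$
Hence $u\ge\gamma d$ for a constant $\gamma>0$.

At an idle time, let $A=\prod_jA_j$. From now on let $B_j=\{x\in A_j:\ell_j(x)>\beta d\}$, and let $u$, $v$ and $Q$ refer to $B=\prod_jB_j$. The set $A\setminus B$ is covered by $m$ boxes inside $A$, each having a side of size at most $2^{\beta d}$. Thus
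$$P^d(A\setminus B)\le me^{-\gamma d}a. \tag{16}$$
Below, products with $P^d(B)$ are read as zero when $P^d(B)=0$.

*Step 2: The gain from the other successes.* For an update in $A$, define
$$\xi=(M-S)^+,\qquad s=M-h-\xi,\qquad\psi=\tfrac12(3hs-s^2).$$
Then $s\le S-h$, $0\le\xi\le Cd$, and $|\psi|\le Cd^2$. For any function $F$, Jensen's inequality gives
$$\mathbb E_Q[F]\le v+\ln\mathbb E\big[e^F\mathbf 1_B\big].$$
Combining this with (15), and optimizing over $t$, we get
$$\mathbb E_Q[h-M]\le C\sqrt{dv},\qquad\mathbb E_Q[(M-h)^2]\le Cd(1+v).$$
On $B$ we have $2^\xi\le1+\sum_j2^{\imath_j-\ell_j}$, so the Kraft inequalities give $\mathbb E[2^\xi\mathbf 1_B]\le m+1$. Therefore $\mathbb E_Q[\xi]\le C(1+v)$ and $\mathbb E_Q[\xi^2]\le Cd(1+v)$. Since $v\le Cu$ and $h\ge dH$, for large $d$ we obtain
$$\mathbb E_Q[\psi]\ge-Ch\big(1+u+\sqrt{du}\big)\ge-Ch-\tfrac12h\beta d\,u. \tag{17}$$
The last step uses $C\sqrt{du}\le C^2/\beta+\beta du/4$ and $Cu\le\beta du/4$.

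*Step 3: The cost of failures.* An update outside $A$ with $X_j^d\in B_j$ for some $j$ starts a failed round longer than $\beta d$. By (16), this has probability at least
$$\max_jP_j^d(B_j)-P^d(A)\ge uP^d(B)-me^{-\gamma d}a.$$
At most one such round extends beyond $T$, so
$$\mathbb E[W]\ge\beta d\,\big(\langle uP^d(B)\rangle-me^{-\gamma d}(T+1)-1\big). \tag{18}$$

Apply Lemma 1 with $\ell=h$ and the values $s$ of Step 2. Use (17) for successes in $B$, (16) for the other successes, and (18) for $W$. The terms in $\langle uP^d(B)\rangle$ cancel, leaving
$$\mathbb E\int_0^T\Delta(t)\,dt\ge\tfrac32hT-Ch\langle P^d(B)\rangle-Cd^2e^{-\gamma d}(T+1)-Cd^2.$$
Successful rounds in $B$ last longer than $\beta d$, so $\langle P^d(B)\rangle\le T/(\beta d)+1$. Since $h\le Cd$, dividing by $T$ and letting $T\to\infty$ proves (14). ∎

This proof relies on failed rounds being long. We next consider the case in which they are short.

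## VI. Minimum Age Under Operation with Cancellation

For $\kappa\in[0,\infty]$, define
$$\begin{aligned}\Gamma(\kappa)=\max_{\phi:\mathcal Z\to\mathbb R}\quad&\min_{j:\,H_j=H}\ \mathbb E[\phi(Z)\,\imath_j(X_j)]\\ \text{s.t.}\quad&\mathbb E[\phi]=0,\qquad\mathbb E[\phi^2]\le1+2\kappa,\\&\mathbb E\operatorname{Var}(\phi|X_j)\le1,\quad j=1,\ldots,m.\end{aligned} \tag{19}$$
The function $\phi$ is the direction in which selection tilts the source. The arrival rate limits the size of the tilt. The last constraints limit the part of it that each transmitter cannot see. We allow $\kappa=\infty$ only when there is no common part, in which case (9) keeps the feasible set compact.

**Theorem 4.** *Let $\ln\lambda/\ln d\to\kappa\in[0,\infty]$, and assume that there is no common part if $\kappa=\infty$. Then*
$$\Delta_c=\tfrac32\Big(dH-\big(\Gamma(\kappa)+o(1)\big)\sqrt{d\ln d}\Big). \tag{20}$$

**Proof:** Write $\Gamma=\Gamma(\kappa)$ and $\tau=\sqrt{(\ln d)/d}$, and fix $\eta\in(0,1)$. For $R=P\cdot(1-\tau\phi)$ with $\mathbb E[\phi]=0$, Taylor expansion gives, uniformly over bounded $\phi$,
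$$D(R\|P)=\frac{\tau^2}2\mathbb E[\phi^2]+O(\tau^3),\qquad D(R|X_j)=\frac{\tau^2}2\mathbb E\operatorname{Var}(\phi|X_j)+O(\tau^3). \tag{21}$$

*Lower bound.* For fixed $\theta\ge1$, let $\ell_\theta=dH-(\sqrt\theta\,\Gamma+\eta)d\tau$. We claim that $w(\ell_\theta)>d^{\theta/2}$ for large $d$.

Otherwise, along a subsequence, the minimizing boxes have $u\le\frac\theta2\ln d$ and $v\le\frac\theta2\ln d+\ln\lambda$. Thus $v=O(\ln d)$, where for $\kappa=\infty$ we use $v\le Cu$. Write the pmf in Lemma 3 as $R=P\cdot(1-\tau\phi_d)$. By (11) and Pinsker's inequality, $\phi_d$ is bounded, so we may assume $\phi_d\to\phi$. Equations (11) and (21) give
$$\mathbb E\operatorname{Var}(\phi|X_j)\le\theta,\qquad\mathbb E[\phi^2]\le\theta+2\kappa.$$
Hence $\phi/\sqrt\theta$ is feasible in (19), and some $j$ with $H_j=H$ has $\mathbb E[\phi\,\imath_j]\le\sqrt\theta\,\Gamma$. For this $j$, (12) gives
$$\ell_\theta\ge d\,\mathbb E_R[\imath_j]-O(\ln d)\ge dH-\big(\sqrt\theta\,\Gamma+o(1)\big)d\tau,$$
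a contradiction. This proves the claim.

Using the claim with $\theta=4$ and $\theta=1+\eta$, we find
$$\int_0^{\ell_{1+\eta}}\frac{ds}{w(s)}\le\frac{dH}{d^2}+\frac{\Gamma\sqrt{d\ln d}}{d^{(1+\eta)/2}}\to0.$$
Thus (6) gives $\Delta_c\ge\frac32\ell_{1+\eta}-\frac12$ for large $d$.

*Upper bound.* Let $\phi$ be $1-\eta$ times a maximizer of (19), and let $R=P\cdot(1-\tau\phi)$. Put $\delta=(\ln d)^{1/4}/\sqrt d$. Let $B_j$ consist of the blocks whose type is within $\delta$ of $R_{X_j}$ in $L_1$ distance. The resulting box contains the set $\mathcal T$ of blocks whose joint type is within $\delta$ of $R$. Chebyshev's inequality gives $R^d(\mathcal T)\to1$.

We have $\ln(R/P)=O(\tau)$ and $d\delta\tau=o(\ln d)$. Therefore $\ln(R^d/P^d)=dD(R\|P)+o(\ln d)$ throughout $\mathcal T$, and the corresponding estimate for the marginals holds throughout $B_j$. Changing measure gives
$$P^d(B)\ge e^{-dD(R\|P)-o(\ln d)},\qquad P_j^d(B_j)\le e^{-dD(R_{X_j}\|P_j)+o(\ln d)}.$$
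By (21) and the constraints of (19), both $e^u$ and $e^v/\lambda$ are at most $d^{(1-\eta)^2/2+o(1)}$. For $\kappa=\infty$, the latter holds because $e^v$ is polynomially bounded. Thus $\omega(B)=o(\sqrt d)$.

Every $x\in B_j$ has $\imath_j(x)\le d\,\mathbb E_R[\imath_j]+Cd\delta$, so
$$\log|B_j|\le dH_j-d\tau\,\mathbb E[\phi\,\imath_j]+o(d\tau).$$
Transmitters with $H_j<H$ have slack of order $d$. Hence a length $\ell=dH-((1-\eta)\Gamma-o(1))d\tau$ suffices for all $j$, and we apply (5). Letting $\eta\to0$ in both bounds proves (20). ∎

For two symmetric observations, $\Gamma(\infty)^2$ is the asymptotic variance of the self-information along a reversible Markov chain. The proof uses the forward and backward decomposition familiar from [20].

**Corollary 1.** *Let $m=2$ and $P(x,y)=P(y,x)$, with no common part. Let $(\zeta_n)$ be the stationary Markov chain with transition probabilities $P(y|x)$. Then*
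$$\Gamma(\infty)^2=\sigma^2:=\operatorname{Var}\big(\imath_1(\zeta_0)\big)+2\sum_{n\ge1}\operatorname{Cov}\big(\imath_1(\zeta_0),\imath_1(\zeta_n)\big).$$

**Proof:** The chain is reversible. It is irreducible and aperiodic because $K$ is constant. Let $\Pi$ be its transition operator, $f=\imath_1-H$, and $F=\sum_{n\ge0}\Pi^nf$. Define
$$U_1=F(X_2)-\Pi F(X_1),\qquad U_2=F(X_1)-\Pi F(X_2).$$
Then $\mathbb E[U_j|X_j]=0$ and $U_1+U_2=f(X_1)+f(X_2)$. Moreover,
$$\mathbb E[U_j^2]=\mathbb E[F^2-(\Pi F)^2]=\mathbb E[f\cdot(F+\Pi F)]=\sigma^2.$$
For feasible $\phi$, the Cauchy–Schwarz inequality gives $\mathbb E[\phi U_j]=\mathbb E[(\phi-\mathbb E[\phi|X_j])U_j]\le\sigma$. Adding the two bounds shows $\Gamma(\infty)\le\sigma$. Equality is attained by $\phi=(F(X_1)+F(X_2))/\sigma$, for which $\phi-\mathbb E[\phi|X_j]=U_j/\sigma$. If $\sigma=0$, take $\phi=0$. ∎

For example, let $X_2$ equal $X_1$ with probability $1-\varepsilon$ and be an independent copy otherwise. Then $\sigma^2=\operatorname{Var}(\imath_1)(2-\varepsilon)/\varepsilon$. This suggests that a linear gain returns if the noise vanishes quickly enough, which we examine next.

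## VII. Minimum Age Under Nearly Identical Observations

Let $m=2$, let $X_1$ be a uniform bit, and let $X_2$ be $X_1$ flipped independently with probability $\varepsilon\le\frac12$. Assume $\lambda\ge2^d$. If $\varepsilon=0$, both transmitters can select only the all-zero word, and the age is bounded. We determine how much noise this gain tolerates. Lemma 1 and Theorem 1 contain no constants that depend on $P$, so they apply when $\varepsilon$ depends on $d$.

With $h_2$ the binary entropy function, define the increasing bijection of $[0,1]$
$$g(y)=h_2\Big(\frac{1-\sqrt{1-y^2}}2\Big).$$
Thus $h_2(p)=g(2\sqrt{p(1-p)})$. The function $g$ is convex, since at $y=1/\cosh t$ its derivative is $(t/\sinh t)\log e$, which increases with $y$. For $r\in[0,1]$, let
$$q(r)=\exp\big(-\varepsilon d\,(1-g^{-1}(r))\big).$$

**Lemma 4.** *Let $0<\varepsilon\le\frac12$. If $|B_j|\le2^{r_jd}$ with $r_j\in[0,1]$, then*
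$$P^d(B_1\times B_2)\le\sqrt{q(r_1)P_1^d(B_1)\;q(r_2)P_2^d(B_2)}. \tag{22}$$

**Proof:** Let $\Lambda$ be the transition matrix from $X_1$ to $X_2$, which is symmetric and positive semidefinite. For a pmf $R$ on $\{0,1\}^2$, let $b_j=\sqrt{R_{X_j}}$ and $y_j=2b_j(0)b_j(1)$. By Jensen's inequality,
$$\begin{aligned}\frac{D(R|X_1)+D(R|X_2)}2&=\sum_{x,x'}R(x,x')\ln\frac{R(x,x')}{\Lambda(x,x')b_1(x)b_2(x')}\ \ge\ -\ln\big(b_1^{\mathsf T}\Lambda b_2\big)\\&\ge1-\frac{b_1^{\mathsf T}\Lambda b_1+b_2^{\mathsf T}\Lambda b_2}2=\frac\varepsilon2\sum_j(1-y_j).\end{aligned}$$
We may assume that $B=B_1\times B_2$ is nonempty. Apply this bound to the conditional laws $R_i$ of $Q=P^d(\cdot|B)$. Let $\bar y_j$ be the mean of $y_j$ over $i$ and the earlier letters. Equations (8) and (10) give
$$\ln\frac{\sqrt{P_1^d(B_1)P_2^d(B_2)}}{P^d(B)}\ge\frac{\varepsilon d}2\sum_j(1-\bar y_j).$$
Conditioning reduces entropy and $g$ is convex, so $r_jd\ge H_Q(X_j^d)\ge d\,g(\bar y_j)$. Hence $\bar y_j\le g^{-1}(r_j)$, which proves (22). ∎

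Theorem 5 shows that both ways of operation have the same threshold but behave differently above it.

**Theorem 5.** *For this source, let $\lambda\ge2^d$ and $\varepsilon d/\ln d\to\alpha\in(0,\infty)$. Then*
$$\frac{\Delta_b}d\to\begin{cases}0,&\alpha<1,\\[2pt] \frac32,&\alpha>1,\end{cases}\qquad\qquad\frac{\Delta_c}d\to\begin{cases}0,&\alpha\le1,\\[2pt] \frac32\,h_2\Big(\frac12-\frac{\sqrt{2\alpha-1}}{2\alpha}\Big),&\alpha>1.\end{cases} \tag{23}$$

**Proof:** *Cancellation.* The claimed limit is $\frac32g((1-1/\alpha)^+)$. Suppose that $\alpha>1$ and $0<r<g(1-1/\alpha)$. Lemma 4 gives $1/w(rd)\le q(r)=o(1/d)$. Thus (6) applies with $\ell=rd$ and proves the lower bound.

For the upper bound, choose $p\in(0,\frac12)$ such that $y=2\sqrt{p(1-p)}$ exceeds $1-1/\alpha$. Let $B_1=B_2$ consist of the words of weight $n=\lfloor pd\rfloor$, so that $|B_j|\le2^{dg(y)}$. The noise preserves the weight if it flips exactly $i=\lfloor\varepsilon dy/2\rfloor$ ones and $i$ zeros. Since $i=O(\ln d)$, Stirling's formula gives
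$$\frac{P^d(B)}{P_1^d(B_1)}\ge\binom ni\binom{d-n}i\varepsilon^{2i}(1-\varepsilon)^{d-2i}=(1+o(1))\,e^{-\varepsilon d}\frac{(\varepsilon dy/2)^{2i}}{(i!)^2}=d^{-\alpha(1-y)+o(1)}.$$
Also $1/\lambda\le P_1^d(B_1)$, so $\omega(B)=o(d)$. Apply (5), and let $y$ decrease to $(1-1/\alpha)^+$.

*Basic operation.* If $\alpha<1$, select only the all-zero word and give it length one. The two ways of operation then coincide, and $\omega(B)\le2(1-\varepsilon)^{-d}=d^{\alpha+o(1)}$. By (7), the age is $o(d)$.

If $\alpha>1$, sending every word uncoded gives $\frac32d+O(1)$. For the lower bound, fix $r\in(0,1)$, and choose $\beta\in(0,r)$ with $\alpha(1-g^{-1}(\beta))>1$. Then $q(\beta)=o(1/d)$ and $q(r)=o(1)$.

Under any policy, let $A_j'$ contain the selected words with codeword length at most $\beta d$, and let $A_j''$ contain those with length in $(\beta d,rd]$. Their sizes are at most $2^{\beta d}$ and $2^{rd}$. Since codewords are not interrupted,
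$$\langle P_j^d(A_j')\rangle\le T+1,\qquad\langle P_j^d(A_j'')\rangle\le\frac T{\beta d}+1.$$
Apply Lemma 4 to the four resulting boxes, and then apply the Cauchy–Schwarz inequality to (2). The expected number of successful rounds of duration at most $rd$ satisfies
$$\limsup_{T\to\infty}\frac{\mathbb E[N(rd)]}T\le\bigg(\sqrt{q(\beta)}+\sqrt{\frac{q(r)}{\beta d}}\bigg)^2=o(1/d).$$
In Lemma 1, take $\ell=rd$ and $s_n=-(\ell-S_n)^+$. Each of these rounds contributes at least $-2\ell^2$ to the sum, and the others contribute zero. Hence $\Delta_b\ge\frac32rd-o(d)$, and we let $r\to1$. ∎

Table I evaluates (23). The entropy term in (23) is the first linear programming bound for binary codes [21], evaluated at relative distance $1/(2\alpha)$. The function $g$ enters both problems as the rate of the smallest subsets of the cube with a given normalized eigenvalue; see [22] and [15].

**Table I.** Limiting minimum age per letter.

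| $\alpha$ | 0.5 | 1.25 | 2 | 5 |
|---|---|---|---|---|
| Basic operation | 0 | 1.5 | 1.5 | 1.5 |
| With cancellation | 0 | 0.122 | 0.532 | 1.083 |

## VIII. On the Policies for a Single Transmitter

Finally, we apply Theorem 4 to the policies of [1], optimized over $k$ and over the codeword lengths.

**Corollary 2.** *Consider one transmitter, let $V=\operatorname{Var}(\imath_1(X_1))$, and require every codeword length, including that of the empty symbol, to be at least one.*

1. *If $\ln\lambda/\ln d\to\kappa<\infty$, then the minimum age under highest $k$ selective encoding and the minimum age over all causal policies are both*
$$\tfrac32\Big(dH-\big(\sqrt{(1+2\kappa)V}+o(1)\big)\sqrt{d\ln d}\Big).$$
2. *For every sequence $\lambda\ge1$, the minimum age under highest $k$ selective encoding with an empty symbol that does not reset the age is*
$$\tfrac32\Big(dH-\big(\sqrt V+o(1)\big)\sqrt{d\ln d}\Big).$$
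*Choosing other selections, or adapting the selection and the code causally, does not improve this expansion.*

**Proof:** For part 1, take $m=1$. The conditional variance in (19) vanishes, so the Cauchy–Schwarz inequality gives $\Gamma(\kappa)^2=(1+2\kappa)V$. Replacing $B_1$ by the $|B_1|$ most probable blocks cannot increase $\omega(B)$. By (7), a highest $k$ policy therefore attains (20).

For part 2, take $m=2$ with $X_2$ constant, and allow cancellation. There is no common part, and (19) gives $\Gamma(\kappa)^2=V$ for all $\kappa\in[0,\infty]$. By passing to subsequences, (20) holds with this value for every sequence $\lambda\ge1$.

If transmitter 2 selects its only value with length one, each update discarded by transmitter 1 causes a failed round of one time unit. Waiting afterwards imitates any longer empty symbol. Thus (20) bounds every empty symbol policy from below. Conversely, take the box and the length $\ell$ from the upper bound of Theorem 4. Give the $|B_1|$ most probable blocks length $\ell+1$, and give the empty symbol length one. This satisfies the Kraft inequality, and (7) applies with $\ell+1$ in place of $\ell$. ∎

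Silent discarding brings the age down to a constant when $\lambda$ is large enough. Announcing each discarded update with even one bit limits the gain to $O(\sqrt{d\ln d})$ at every arrival rate $\lambda\ge1$.

## IX. Conclusions

We studied selective encoding of memoryless blocks when several transmitters must choose the same update. We bounded the age of every causal policy in terms of the sets on which the transmitters can agree, and matched the bounds asymptotically with fixed codebooks.

For a fixed source, a gain proportional to the block length requires a common part. Without one, and with no constant observation, the gain is bounded under basic operation. With cancellation it is at most of order $\sqrt{d\ln d}$, and we found its coefficient. For two noisy copies of a uniform word and $\lambda\ge2^d$, sublinear age is lost at $\ln d$ expected disagreements. Our results do not cover transmitters that store updates and negotiate afterwards, or joint decoding with a positive error probability.
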